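\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Alg}{\textup{\textsc{Alg-tiers}}}

\title{Nearly Equitable and Efficient Allocations in Polynomial Time\\ for Order-Neutral Submodular Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation is \emph{equitable up to one good} (EQ1) if any gap between two agents' utilities can be closed by removing one good from the happier agent. For additive, strictly positive valuations, Freeman, Sikdar, Vaish, and Xia compute an EQ1 and Pareto optimal allocation in pseudopolynomial time. We show that an EQ1 and fractionally Pareto optimal allocation exists for all strictly increasing order-neutral submodular valuations. Using a recent algorithm for max-norm contractions, we compute one in polynomial time from value queries. Among classes of strictly increasing valuations that contain the additive ones and are closed under minors and direct sums, this is the largest class with such an existence guarantee. We also show that equitability up to \emph{any} good together with Pareto optimality is strongly NP-hard to achieve for additive, strictly positive valuations, which answers a question of Freeman et al.
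\end{abstract}

\section{Introduction}

A planner who divides indivisible goods among agents may want everyone to end up about equally well-off, and may also want no value to be wasted. The first goal is formalized by \emph{equitability up to one good} (EQ1) and by the stronger \emph{equitability up to any good} (EQx) \citep{GMT14,FSVX19}. The second is formalized by \emph{Pareto optimality} (PO) and by the stronger \emph{fractional Pareto optimality} (fPO).

For additive valuations, each goal is easy to meet separately. \citet[Theorem~3]{FSVX19} meet both: if valuations are additive and strictly positive, their market-based algorithm finds an EQ1+PO allocation in pseudopolynomial time. This leaves open whether the running time can be made polynomial, and whether the assumptions on the valuations are needed. Additivity, in particular, excludes an agent who values a second copy of a good less than the first. Freeman et al.\ also asked whether EQ1 can be replaced by EQx in their theorem.

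We address all three questions. Table~\ref{tab:results} places the answers next to earlier work.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Valuations} & \textbf{Guarantee} & \textbf{Result} & \textbf{Source}\\
\midrule
additive, positive & EQ1+PO & pseudopolynomial & \citet{FSVX19}\\
additive, positive & EQ1+fPO & pseudopolynomial & \citet{GM24}\\
\midrule
ONS, strictly increasing & EQ1+fPO & polynomial & Theorem~\ref{thm:main}\\
ONS, monotone & uEQ1+fPO & polynomial & Theorem~\ref{thm:main}\\
any closed class not within ONS & EQ1+fPO & may not exist & Theorem~\ref{thm:domain}\\
additive, three positive values & EQx+PO & strongly NP-hard & Theorem~\ref{thm:eqx}\\
\bottomrule
\end{tabular}
\caption{Earlier and new results. ONS stands for order-neutral submodular. The notion uEQ1 is defined in Section~\ref{sec:prelim}, and closed classes in Section~\ref{sec:domain}.}
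\label{tab:results}
\end{table}

\begin{itemize}
\item For strictly increasing \emph{order-neutral submodular} valuations, an EQ1+fPO allocation exists and can be computed in polynomial time from value queries (Theorem~\ref{thm:main}). This class lets each agent group the goods into her own categories, with diminishing returns inside each category. The time bound uses a fixed-point algorithm from 2026 preprints (Proposition~\ref{prop:fixed}). The existence statement does not.

\item The same algorithm handles zero marginal values, where EQ1+PO can be unattainable. Its output is still fPO, and the EQ1 condition can fail for a pair of agents only if no good of the happier agent would benefit the other.

\item The class cannot be enlarged. Suppose a class of strictly increasing valuations contains the additive ones and is closed under minors and direct sums. Then it guarantees EQ1+fPO if and only if all its members are order-neutral submodular (Theorem~\ref{thm:domain}).

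\item Unless $\mathrm{P}=\mathrm{NP}$, EQ1 cannot be replaced by EQx, even for additive valuations with three positive values and even in pseudopolynomial time (Theorem~\ref{thm:eqx}).
\end{itemize}

\paragraph{Related Work}
The algorithm of \citet{FSVX19} adapts the market approach of \citet{BKV18}. The closest later work is that of \citet{GM24}. For additive, positive valuations, they compute EQ1+fPO allocations in pseudopolynomial time. They obtain polynomial time when each agent has a constant number of distinct values and, for EQ1+PO, when the number of agents is constant. \citet{GM23} give a polynomial-time algorithm for EQx+PO with two positive values.

Beyond additivity, \citet{BBPP24} and \citet{HHSY25} obtain EQx and EQ1 allocations for broad classes, but without Pareto optimality. For matroid rank valuations, \citet{BCIZ20} show that an EQ1+PO allocation, if one exists, is leximin. Order-neutrality was introduced by \citet{CVZ23}, who studied it for a few prescribed marginal values.

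Our algorithm computes fixed points of max-norm contractions. \citet{CLY24} showed that polynomially many queries suffice for this task, and \citet{SF26} gave a quasipolynomial-time algorithm. Polynomial time is due to \citet{OAI26}; see also \citet{F26} and \citet{C26}. The link between systems of monotone, translation-invariant inequalities and fixed-point problems is classical \citep[see][]{AGG12}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem instance}
There are agents $[n]$ and goods $[m]$. Agent $i$ has a valuation $v_i:2^{[m]}\to\mathbb{Q}$ with $v_i(\emptyset)=0$, given by a value oracle. We write $S+g$ and $S-g$ for adding and removing a good. For $g\notin S$, the \emph{marginal} of $g$ is $v_i(g\mid S)=v_i(S+g)-v_i(S)$. A valuation is \emph{monotone} if all marginals are nonnegative, and \emph{strictly increasing} if all are positive. An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of $[m]$ into possibly empty bundles.

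Multiplying all valuations by a common positive factor affects none of the notions below. For algorithmic purposes we therefore take the values to be integers, and we let $v_{\max}=\max\{1,\max_{i,g}v_i(\{g\})\}$.

\paragraph{Order-neutral submodular valuations}
A valuation $v$ is \emph{submodular} if $v(g\mid S)\ge v(g\mid T)$ whenever $S\subseteq T$ and $g\notin T$. It is \emph{order-neutral} if, for every bundle, inserting its goods one at a time produces the same multiset of marginals in every order \citep{CVZ23}. We call $v$ \emph{ONS} if it has both properties. Examples include:
\begin{itemize}
\item additive valuations and matroid rank functions;
\item submodular valuations with only two distinct marginal values;
\item valuations $\sum_C\phi_C(|S\cap C|)$, where the categories $C$ partition the goods and each $\phi_C$ is concave with $\phi_C(0)=0$. Different agents may use different partitions.
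\end{itemize}

There is an equivalent local condition. For distinct $g,g'\notin S$, put $a=v(g\mid S)$, $b=v(g'\mid S)$, and $\delta=v(S+g+g')-v(S)-a-b$. The two orders of inserting $g$ and $g'$ give the marginals $\{a,b+\delta\}$ and $\{b,a+\delta\}$. Adjacent transpositions generate all orders, so $v$ is ONS if and only if, for all such $S,g,g'$,
\begin{equation}\label{eq:local}
\delta=0\qquad\text{or}\qquad(\delta<0\text{ and }a=b).
\end{equation}

\paragraph{Equitable allocations}
An allocation $A$ is \emph{EQ1} if, for all agents $i\neq k$ with $A_k\neq\emptyset$,
\begin{equation}\label{eq:eq1}
v_i(A_i)\ge v_k(A_k-g)\quad\text{for some }g\in A_k.
\end{equation}
Call $A_k$ \emph{useful} to $i$ if $v_i(g\mid A_i)>0$ for some $g\in A_k$. The allocation is \emph{uEQ1} if \eqref{eq:eq1} holds whenever $A_k$ is useful to $i$. For strictly increasing valuations, uEQ1 and EQ1 coincide. For such valuations and $\beta\in(0,1]$, the allocation is \emph{$\beta$-EQx} if $v_i(A_i)\ge\beta\,v_k(A_k-g)$ for all $i,k$ and all $g\in A_k$. The case $\beta=1$ is \emph{EQx}.

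\paragraph{Pareto optimality}
An allocation is \emph{PO} if no allocation is at least as good for every agent and strictly better for one. It is \emph{weakly PO} if no allocation is strictly better for every agent. It is \emph{fPO} if no lottery over allocations Pareto dominates it in expected utility. For additive valuations, this agrees with the usual definition by fractional allocations.

An allocation that maximizes $\sum_i\alpha_iv_i(A_i)$ for positive weights $\alpha$ is fPO, and hence PO. Conversely, by the separating hyperplane theorem, every fPO allocation maximizes such a sum for some nonnegative $\alpha\neq0$.

\paragraph{Fixed points}
The following result is from a preprint of \citet{OAI26}. It is proved in this form by \citet[Theorem~3.9 and Section~4]{F26}; our statement follows the account in \citet[Section~1]{C26}.

\begin{prop}\label{prop:fixed}
Let $\varepsilon,\gamma\in(0,1)$, and let $f:[0,1]^d\to[0,1]^d$ satisfy $\|f(x)-f(y)\|_\infty\le(1-\gamma)\|x-y\|_\infty$ for all $x,y$. Given an oracle that evaluates $f$ at rational points, a deterministic algorithm finds a rational $x\in[0,1]^d$ with $\|f(x)-x\|_\infty\le\varepsilon$. It uses $\poly(d,\log(1/\varepsilon),\log(1/\gamma))$ oracle calls and bit operations.
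\end{prop}

\section{Results}

We begin with the algorithm. We then show that its domain cannot be enlarged and that its fairness guarantee cannot be raised to EQx.

\subsection{Existence and Computation of EQ1+fPO}

\begin{theorem}[\textbf{Algorithm for ONS valuations}]\label{thm:main}
Every instance with monotone ONS valuations has an allocation that is uEQ1 and fPO. For integral valuations, one can be computed deterministically with $\poly(m,n,\log v_{\max})$ time and value queries. If the valuations are strictly increasing, this allocation is EQ1 and fPO.
\end{theorem}

Some relaxation of EQ1 is necessary when marginals can be zero, since EQ1+PO allocations may then fail to exist even for binary additive valuations \citep[Example~1]{FSVX19}.

The proof is in Appendix~\ref{app:main} and has three parts. First, we represent each valuation by a list of \emph{slots}, one for each positive marginal of the grand bundle. A priority order on all slots determines, through matroid union, which slots are filled. The important property is that an agent never gains when other agents' slots move ahead of hers.

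Second, we generate the order from one number $x_i$ per agent, which acts as the logarithm of a welfare weight. By the property above, the least $x_i$ at which agent $i$ reaches a target utility is a nonexpansive function of the other agents' numbers. Proposition~\ref{prop:fixed} then yields a point at which the relevant agents only just reach their targets.

Third, we perturb the priorities so that such an agent depends on a single slot. With diminishing returns, a bundle need not contain a good whose removal costs as much as a given filled slot. We use the min--max formula for matroid union to show that it does for this particular slot.

\subsection{The Largest Domain for EQ1+fPO}\label{sec:domain}

A \emph{minor} of $v$ is a valuation $S\mapsto v(X\cup S)-v(X)$ on a set of goods disjoint from $X$. The \emph{direct sum} of valuations $v$ and $v'$ on disjoint sets $M$ and $M'$ is $S\mapsto v(S\cap M)+v'(S\cap M')$. We call a class of strictly increasing valuations \emph{closed} if it contains all positive additive valuations and is closed under minors, direct sums, and renaming of goods.

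By \eqref{eq:local}, the strictly increasing ONS valuations form a closed class. Strictly increasing gross substitutes valuations form a larger one. The next result is a maximal-domain theorem in the spirit of \citet{GS99}. Its proof uses the standard Hadamard lower bound from discrepancy theory; see \citet{MS22} for earlier uses of discrepancy in fair division.

\begin{theorem}[\textbf{Maximality of ONS valuations}]\label{thm:domain}
Let $\mathcal C$ be a closed class. Every instance with valuations in $\mathcal C$ has an EQ1+fPO allocation if and only if every valuation in $\mathcal C$ is ONS.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, suppose some member of $\mathcal C$ violates \eqref{eq:local}. Taking a minor, we obtain $w\in\mathcal C$ on two goods $g,g'$ with singleton values $a,b>0$ and total value $a+b+\delta$. Here either $\delta>0$, or $\delta<0$ and $a\ne b$. Put $G=a+b+|\delta|$ and
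\[
(\mu,d)=\begin{cases}\big(\tfrac{a+b}{2},\tfrac{|a-b|}{2}\big)&\text{if }\delta<0,\\[2pt]
\big(\tfrac{a+b+\delta}{2},\tfrac{a+b+\delta}{2}\big)&\text{if }\delta>0.\end{cases}
\]
Since $d>0$, we can choose a power of two $n\ge4$ with $d\sqrt{n-1}>G$. Let $\one,h^1,\dots,h^{n-1}\in\{\pm1\}^n$ be pairwise orthogonal. Each $h^j$ has $n/2$ entries of each sign.

A \emph{block of type $j$} consists of $n$ goods. Seat the $n$ agents around a circle so that the signs $h^j_i$ alternate. Place one good between each two consecutive agents, alternating between copies of $g$ and copies of $g'$. Each agent has the valuation $w$ on her two neighboring goods. She values every other good of the block additively at $\min\{a,b\}/2$.

Exactly two divisions of a block maximize the total utility; we call them \emph{pure}. If $\delta<0$, every good must go to a neighbor and nobody may hold both of her neighboring goods. So all agents take the good on their left, or all take the good on their right. If $\delta>0$, the maximum requires $n/2$ agents to hold both of their neighboring goods, and these must be the agents of one sign. In both cases, the pure divisions have the utility vectors $\mu\one\pm dh^j$. There is a $\kappa>0$ such that every other division of any block has total utility at most $n\mu-\kappa$.

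Choose an odd $K$ so large that $(1+G/(Kd))(n\mu-\kappa)<n\mu$. The instance is the direct sum of $K$ blocks of each type. Its valuations lie in $\mathcal C$, and all marginals are at most $G$. No allocation has average utility above $\bar\mu=K(n-1)\mu$.

Suppose an EQ1+fPO allocation exists, and let $u$ be its utility vector. By EQ1, any two utilities differ by at most $G$, so $u_i\le\bar\mu+G$ for all $i$. By fPO, the allocation maximizes weighted welfare for some $\alpha\ge0$ with $\sum_i\alpha_i=n$. Comparing with the better pure division in each block gives
\[
n\bar\mu+Kd\sum_j|\langle\alpha,h^j\rangle|\;\le\;\langle\alpha,u\rangle\;\le\;n(\bar\mu+G).
\]
Since $\alpha=\one+\frac1n\sum_j\langle\alpha,h^j\rangle h^j$, it follows that $\alpha_i\le1+G/(Kd)$ for all $i$. By the choice of $K$, a division of a block that is not pure has weighted welfare below $n\mu$. The better pure division has at least $n\mu$. Hence every block is divided purely.

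Therefore $u-\bar\mu\one=d\sum_jk_jh^j$, where every $k_j$ is an odd integer. This vector has squared Euclidean norm at least $d^2n(n-1)$. So one of its entries has absolute value at least $d\sqrt{n-1}>G$. Its entries sum to zero, so two utilities differ by more than $G$. This contradicts EQ1.
\end{proof}

\begin{remark}[\textbf{Hardness of EQ1+PO for submodular valuations}]
If fPO is weakened to PO, general submodular valuations still present a computational obstacle. Let the goods be the vertices of a graph with $q$ edges and an even number of vertices. Give two agents the strictly increasing submodular valuation $v(S)=(q+1)|S|+\mathrm{cut}(S)$. An allocation is EQ1 exactly when the two bundles have equal size. The EQ1+PO allocations are therefore the maximum bisections. Finding one is strongly NP-hard, by padding a \textsc{Max-Cut} instance \citep{GJ79} with isolated vertices.
\end{remark}

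\subsection{Equitability up to Any Good and Pareto Optimality}

For additive, strictly positive valuations, \citet{FSVX19} proved that an EQx+PO allocation exists. They asked whether one can be found in polynomial or pseudopolynomial time. The answer is negative unless $\mathrm{P}=\mathrm{NP}$, even after relaxing both requirements. We adapt a gadget of \citet{LST90}, which \citet{BD05} used for max-min fairness.

\begin{theorem}[\textbf{Hardness of EQx+PO for positive valuations}]\label{thm:eqx}
Fix a rational $\beta\in(\frac12,1]$. Computing a $\beta$-EQx and weakly PO allocation is strongly NP-hard for additive valuations with three distinct values, all positive.
\end{theorem}

\begin{proof}
We reduce from \textsc{3-Dimensional Matching} \citep{GJ79}. The input consists of disjoint sets $X,Y,Z$ of size $q$ and $n$ triples from $X\times Y\times Z$. We may assume that each $x\in X$ lies in $d_x\ge1$ triples.

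Create one agent per triple. The goods are the elements of $Y\cup Z$, together with $d_x-1$ \emph{tokens} of type $x$ for each $x\in X$, and $n$ \emph{fillers}. Thus $m=2n+q$. Let $L=\lfloor m/(2\beta-1)\rfloor+1$. Agent $(x,y,z)$ values $y$ and $z$ at $L$ each, tokens of type $x$ at $2L$ each, and every other good at $1$. Call her bundle \emph{full} if it contains a token of type $x$ or both $y$ and $z$. A bundle that is not full is worth at most $L+m<2\beta L$.

Let $A$ be $\beta$-EQx and weakly PO. We claim that a perfect matching exists if and only if all bundles of $A$ are full.

$(\Leftarrow)$ For each $x$, one of the $d_x$ agents whose triple contains $x$ has no token of type $x$. She therefore holds her $y$ and her $z$. These $q$ triples form a perfect matching.

$(\Rightarrow)$ Suppose that a perfect matching exists and that some bundle is not full. Any bundle worth more than $2L$ is full, and it has a good whose removal leaves it full. Such a bundle would violate $\beta$-EQx, so every agent has utility at most $2L$. Now give each matched agent her $y$ and $z$, give each other agent a token of her type, and give everyone one filler. Every agent then has utility $2L+1$, which contradicts weak Pareto optimality.
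\end{proof}

\section{Discussion}

Among closed classes, EQ1+fPO is guaranteed exactly on ONS valuations, and there it can be achieved in polynomial time. The polynomial inherited from Proposition~\ref{prop:fixed} has very large degree, so the algorithm is not a practical replacement for market-based methods. A combinatorial algorithm of low degree would be valuable.

Our lower bounds leave two cases open. One is the complexity of EQ1+PO for strictly increasing gross substitutes valuations, where Theorem~\ref{thm:domain} rules out certifying efficiency by welfare weights. The other is the complexity of $\beta$-EQx+PO for additive, positive valuations when $\beta\le\frac12$.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, the valuations are integral, monotone, and ONS. We assume that they are not all zero, since otherwise every allocation satisfies the theorem. We write $\chi_i$ for the $i$th unit vector. After developing the necessary tools, we describe the algorithm and state its guarantees as Lemmas~\ref{lem:time} and~\ref{lem:correct}.

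\subsubsection*{Matroid Preliminaries}

\begin{prop}[Matroid union; see {\citealp[Chapter~42]{S03}}]\label{prop:union}
Let $r_1,\dots,r_n$ be matroid rank functions on $[m]$, given by oracles. The largest total size of disjoint sets $I_1,\dots,I_n$, with $I_i$ independent for $r_i$, equals
\[
\max_{\text{allocations }A}\ \sum_ir_i(A_i)=\min_{T\subseteq[m]}\Big(m-|T|+\sum_ir_i(T)\Big).
\]
Given such sets whose total size is not maximum, one can find in polynomial time such sets $I'_1,\dots,I'_n$ whose total size is larger by one and which satisfy $r_i(I_i\cup I'_i)=r_i(I'_i)$ for all $i$.
\end{prop}

The last property comes from augmenting along a shortest path. On such a path, all inserted goods but one are already spanned by the set they enter. So one span grows and the others stay the same.

\paragraph{Rank functions of an ONS valuation}
Let $c_{i,1}\ge\dots\ge c_{i,m}\ge0$ be agent $i$'s marginals for the bundle $[m]$. By submodularity, they are at most $v_{\max}$. By order-neutrality, the multiset of marginals of a bundle is contained in that of every larger bundle.

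Define $J_i(S)\subseteq[m]$ as follows: if the value $c$ occurs $q$ times among the marginals of $S$, include the $q$ smallest indices $j$ with $c_{i,j}=c$. Then $v_i(S)=\sum_{j\in J_i(S)}c_{i,j}$. Moreover, $J_i(S+g)$ consists of $J_i(S)$ and one \emph{new index}, which is the first unused index of value $v_i(g\mid S)$. For $0\le j\le m$, let
\[
r_{i,j}(S)=|J_i(S)\cap[j]|.
\]
(In matroid terms, splitting equal values in this way takes the lifts of \citealp{H68}.)

\begin{lemma}\label{lem:rank}
Each $r_{i,j}$ is a matroid rank function. If $r_{i,j}(S+g)>r_{i,j}(S)$, then $v_i(g\mid S)\ge c_{i,j}$.
\end{lemma}
\begin{proof}
The marginal of $g$ under $r_{i,j}$ is $1$ if the new index is at most $j$, and $0$ otherwise. This proves the second claim. For the first, it remains to show that the new index cannot decrease when $S$ grows to a set $T\not\ni g$. If $v_i(g\mid T)<v_i(g\mid S)$, this holds because the values are sorted. Otherwise the two marginals are equal, and it holds because $J_i(S)\subseteq J_i(T)$.
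\end{proof}

For $\ell\in\{0,\dots,m\}^n$, put
\[
\Phi(\ell,T)=m-|T|+\sum_ir_{i,\ell_i}(T),\qquad
R(\ell)=\max_A\sum_ir_{i,\ell_i}(A_i)=\min_T\Phi(\ell,T).
\]
Proposition~\ref{prop:union} lets us compute $R(\ell)$ in polynomial time. For $\ell_i\ge1$, let $\partial_iR(\ell)=R(\ell)-R(\ell-\chi_i)$. This is $0$ or $1$, because $r_{i,j}-r_{i,j-1}$ takes only these values.

\begin{lemma}\label{lem:subst}
For every $k\ne i$, the quantity $\partial_iR(\ell)$ is nonincreasing in $\ell_k$.
\end{lemma}
\begin{proof}
For any agent $h$, indices $p\le q$, and bundles $X,Y$, we have
\[
r_{h,p}(X\cup Y)-r_{h,p}(X)\le r_{h,p}(Y)-r_{h,p}(X\cap Y)\le r_{h,q}(Y)-r_{h,q}(X\cap Y).
\]
The first inequality is submodularity. The second holds because its two sides count the elements of $J_h(Y)\setminus J_h(X\cap Y)$ in $[p]$ and in $[q]$. Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. Summing over the agents gives
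\[
\Phi(\ell\wedge\ell',T\cup T')+\Phi(\ell\vee\ell',T\cap T')\le\Phi(\ell,T)+\Phi(\ell',T').
\]
Choosing $T$ and $T'$ to be minimizers yields $R(\ell\wedge\ell')+R(\ell\vee\ell')\le R(\ell)+R(\ell')$. For $\ell'=\ell-\chi_i+\chi_k$, this reads $\partial_iR(\ell+\chi_k)\le\partial_iR(\ell)$.
\end{proof}

\paragraph{Slots and priority orders}
A \emph{slot} of agent $i$ is a pair $e=(i,j)$ whose \emph{value} $c_e=c_{i,j}$ is positive. Let $E$ be the set of all slots. A \emph{priority order} is a linear order on $E$ in which each agent's slots appear by increasing $j$. We identify a prefix of the order with the vector $\ell$ that counts each agent's slots in it.

A slot $(i,j)$ is \emph{filled} if $\partial_iR(\ell)=1$ for the prefix $\ell$ that ends at it. An allocation $A$ \emph{respects} the order if $\sum_ir_{i,\ell_i}(A_i)=R(\ell)$ for every prefix $\ell$. We construct such allocations by augmenting in priority order, as \citet{VZ23} do for matroid rank valuations.

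\begin{lemma}\label{lem:respect}
For every priority order, an allocation that respects it can be computed in polynomial time. Every such allocation $A$ has the following properties.
\begin{enumerate}
\item[(a)] A slot $(i,j)$ is filled if and only if $j\in J_i(A_i)$. Hence $v_i(A_i)$ is the total value of agent $i$'s filled slots.
\item[(b)] If there are positive weights $\alpha$ such that $\alpha_ic_{i,j}$ is nonincreasing along the order, then $A$ is fPO.
\end{enumerate}
\end{lemma}
\begin{proof}
Go through the prefixes in order. At prefix $\ell$, maintain disjoint sets $I_i$, independent for $r_{i,\ell_i}$, such that $\sum_ir_{i,\ell'_i}(I_i)=R(\ell')$ for all prefixes $\ell'\le\ell$. Initially all sets are empty.

When we move to the next prefix $\ell$, the sets remain independent. If $R$ is unchanged, we keep them. Otherwise $R$ has grown by one, and we replace them by the sets $I'_i$ of Proposition~\ref{prop:union}. The equality $r_{i,\ell_i}(I_i\cup I'_i)=r_{i,\ell_i}(I'_i)$ gives
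\[
J_i(I_i)\cap[\ell_i]\subseteq J_i(I_i\cup I'_i)\cap[\ell_i]=J_i(I'_i)\cap[\ell_i].
\]
So the sums for earlier prefixes do not decrease, and they remain maximum. At the end, give any unassigned goods to agent $1$. This also decreases no sum.

For (a), subtract the defining equalities of two consecutive prefixes. For (b), let $\ell^s$ be the prefix of length $s$. Let $\lambda_s$ be the number $\alpha_ic_{i,j}$ of its last slot, and put $\lambda_{|E|+1}=0$. For any allocation $B$, summation by parts gives
\[
\sum_i\alpha_iv_i(B_i)=\sum_{s=1}^{|E|}(\lambda_s-\lambda_{s+1})\sum_ir_{i,\ell^s_i}(B_i).
\]
The coefficients are nonnegative, and $A$ maximizes every inner sum. So $A$ maximizes weighted welfare.
\end{proof}

The next lemma concerns a filled slot that would become unfilled if it were postponed past some slots of other agents.

\begin{lemma}\label{lem:good}
Let $A$ respect a priority order in which $(i,j)$ is filled. Suppose some prefix $\ell$ has $\ell_i=j$ and $\partial_iR(\ell)=0$. Then $v_i(A_i-g)\le v_i(A_i)-c_{i,j}$ for some $g\in A_i$.
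\end{lemma}
\begin{proof}
Let $T$ minimize $\Phi(\ell,\cdot)$. Every agent $k$ satisfies $r_{k,\ell_k}(A_k)\le|A_k\setminus T|+r_{k,\ell_k}(T)$. Summed over $k$, both sides equal $R(\ell)$. So each of these inequalities is tight.

Suppose $A_i\subseteq T$. Then $j\in J_i(A_i)\subseteq J_i(T)$ by Lemma~\ref{lem:respect}(a). This gives $R(\ell-\chi_i)\le\Phi(\ell-\chi_i,T)=R(\ell)-1$, contrary to the hypothesis. So there is a good $g\in A_i\setminus T$, and
\[
r_{i,j}(A_i-g)\le|A_i\setminus T|-1+r_{i,j}(T)=r_{i,j}(A_i)-1.
\]
Lemma~\ref{lem:rank} now gives $v_i(g\mid A_i-g)\ge c_{i,j}$.
\end{proof}

\subsubsection*{Scores}

We replace the logarithms of the slot values by integer \emph{scores} that have no accidental ties.

\begin{lemma}\label{lem:scores}
One can compute in polynomial time integers $(a_e)_{e\in E}$, with $a_{i,j}$ strictly decreasing in $j$, that have the following properties. Take any set $I$ of agents and any slots $e_i,f_i$ of each $i\in I$, and put $\sigma=\sum_{i\in I}(a_{e_i}-a_{f_i})$.
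\begin{enumerate}
\item[(a)] If $|\sigma|<2n$, then $e_i=f_i$ for all $i\in I$, and so $\sigma=0$.
\item[(b)] If $\sigma\ge0$, then $\prod_{i\in I}c_{e_i}\ge\prod_{i\in I}c_{f_i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K=(2n+1)v_{\max}^n$. For each distinct slot value $c$, compute an integer $b(c)$ with $|b(c)-K\ln c|\le1$. Choose a bijection $\pi:E\to\{0,\dots,|E|-1\}$ that decreases along each agent's slots, and set
\[
a_e=2n\big(2^{|E|}b(c_e)+2^{\pi(e)}\big).
\]
These integers have polynomially many bits. We have $\sigma=2n(2^{|E|}B+P)$, where $B=\sum_i(b(c_{e_i})-b(c_{f_i}))$ and $P=\sum_i(2^{\pi(e_i)}-2^{\pi(f_i)})$.

After discarding the agents with $e_i=f_i$, the number $P$ is a signed sum of distinct powers of two, and $|P|<2^{|E|}$. If any agent remains, then $P\ne0$, so $2^{|E|}B+P$ is a nonzero integer. This proves (a).

If $\prod c_{e_i}<\prod c_{f_i}$, these products are distinct integers in $[1,v_{\max}^n]$. Their logarithms therefore differ by at least $v_{\max}^{-n}$. Hence $B\le-(2n+1)+2n=-1$, and $\sigma<0$. This proves (b).

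Finally, $a_{i,j}>a_{i,j+1}$ follows from (b) if the two slot values differ, and from the choice of $\pi$ otherwise.
\end{proof}

Put $W=\max_ea_e-\min_ea_e+2$ and $D=nW$. Given a set $N$ of agents and $x\in\mathbb R^N$, the \emph{priority} of a slot $e$ of agent $i\in N$ is $z_e(x)=x_i+a_e$. The \emph{$x$-order} lists the slots of the agents in $N$ by decreasing priority, breaking ties in favor of lower-numbered agents.

We will often sum priority differences around a cycle of distinct agents, where a step from $i$ to $k$ contributes $z_e(x)-z_f(x)$ for a slot $e$ of $i$ and a slot $f$ of $k$. The coordinates of $x$ cancel, so such a \emph{cycle sum} is a number $\sigma$ as in Lemma~\ref{lem:scores}.

\begin{lemma}\label{lem:order}
Let $x\in\mathbb R^N$.
\begin{enumerate}
\item[(a)] There are positive weights $(\alpha_i)_{i\in N}$ such that $\alpha_ic_{i,j}$ is nonincreasing along the $x$-order.
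\item[(b)] There is a $y\in\mathbb R^N$ that induces the same order, such that $\max_iy_i-\min_iy_i\le(n-1)W$ and the $y$-priorities of slots of different agents differ by at least $2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Form a directed multigraph on $N$ with an arc $i\to k$ for each slot $e$ of $i$ that precedes a slot $f$ of $k\ne i$. Every simple directed cycle has cycle sum $\sigma\ge0$. The incoming and outgoing slots cannot coincide at all of its agents, because a linear order has no cycles. Hence $\sigma\ge2n$ by Lemma~\ref{lem:scores}(a).

For (b), give each arc the length $a_e-a_f-2\ge-W$. No cycle has negative length. Let $y_k$ be the least length of a possibly empty path ending at $k$. Then $-(n-1)W\le y_k\le0$. Each arc gives $y_k\le y_i+a_e-a_f-2$, that is, $z_e(y)\ge z_f(y)+2$.

For (a), use the lengths $\ln c_e-\ln c_f$. No cycle has negative length, by Lemma~\ref{lem:scores}(b). Define $\ln\alpha_k$ by shortest paths in the same way. Each arc then gives $\alpha_ic_e\ge\alpha_kc_f$. The slots of a single agent already appear by nonincreasing value.
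\end{proof}

\subsubsection*{Description of the Algorithm}

The algorithm builds a priority order from front to back. At the start of each round it has a set $N$ of remaining agents and a list $\Pi$ of the slots of all other agents.

For $x\in\mathbb R^N$ and $i\in N$, let $u_i(x)$ be the total value of agent $i$'s filled slots in the priority order that consists of $\Pi$ followed by the $x$-order. The number of slots of $k\in N$ ahead of a given slot of $i$ is a nonincreasing function of $x_i-x_k$. So, by Lemma~\ref{lem:subst},
\begin{equation}\label{eq:mono}
u_i(x)\text{ is a nondecreasing function of the differences }(x_i-x_k)_{k\in N}.
\end{equation}

\paragraph{The fixed-point map}
Fix a \emph{target} $\tau\in\mathbb Z_{\ge0}^N$ and a \emph{root} $\rho\in N$. Call $\tau$ \emph{attainable} if $u(x)\ge\tau$ for some $x$. Define
\[
\theta_i(x)=\inf\{\xi\in\mathbb R:u_i(\xi,x_{-i})\ge\tau_i\}\in\mathbb R\cup\{\pm\infty\}.
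\]
By \eqref{eq:mono}, agent $i$ meets her target if $x_i>\theta_i(x)$ and misses it if $x_i<\theta_i(x)$. The function $u_i(\cdot,x_{-i})$ can change only at the \emph{breakpoints} $z_f(x)-a_e$, where $e$ is a slot of $i$ and $f$ is a slot of another agent in $N$. So a finite $\theta_i(x)$ is a breakpoint. Define $F:[-D,D]^N\to[-D,D]^N$ by
\[
F_\rho(x)=0,\qquad F_i(x)=\max\{-D,\min\{D,\theta_i(x)+1\}\}\quad(i\ne\rho).
\]
A \emph{near-fixed point} is an $x\in[-D,D]^N$ with $\|F(x)-x\|_\infty\le\frac12$.

\paragraph{Parents and tiers}
Let $x$ be a near-fixed point. Consider an agent $i\ne\rho$ with $-D<F_i(x)<D$. Then $\theta_i(x)=F_i(x)-1$ is a breakpoint. So we can fix a slot $e_i$ of $i$ and a slot $p_i$ of another agent in $N$ with
\begin{equation}\label{eq:parent}
z_{e_i}(x)-z_{p_i}(x)=x_i-\theta_i(x)\in[\tfrac12,\tfrac32].
\end{equation}
The owner of $p_i$ is the \emph{parent} of $i$. All other agents have no parent. The \emph{tier} of $x$ consists of $\rho$ and all agents from which $\rho$ is reached by following parents.

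\paragraph{The algorithm \Alg}
Start with $N=[n]$ and an empty list $\Pi$. While $N=\{i_1,\dots,i_q\}$ is nonempty, perform the following round.
\begin{enumerate}
\item For an integer $s=qt+r\ge0$ with $0\le r<q$, let the target $\tau^s$ equal $t+1$ on $i_1,\dots,i_r$ and $t$ elsewhere. Let the root be $\rho^s=i_{r+1}$. Note that $\tau^{s+1}=\tau^s+\chi_{\rho^s}$.
\item To \emph{test} $s$, compute a near-fixed point $x^s$ for $(\tau^s,\rho^s)$. The test passes if $u(x^s)\ge\tau^s$. It passes for $s=0$ and fails for $s=q(mv_{\max}+1)$. By binary search, find an $s$ that passes while $s+1$ fails.
\item Let $H$ be the tier of $x^s$, and call $t=\lfloor s/q\rfloor$ its \emph{level}. Append the slots of $H$ to $\Pi$ in the $x^s$-order, and remove $H$ from $N$.
\end{enumerate}
Finally, return an allocation that respects $\Pi$.

\paragraph{Analysis of the algorithm}
Theorem~\ref{thm:main} follows from the next two lemmas, which are proved in Appendices~\ref{app:time} and~\ref{app:correct}.

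\begin{lemma}[\textbf{Running time}]\label{lem:time}
\Alg{} can be implemented with $\poly(m,n,\log v_{\max})$ time and value queries.
\end{lemma}

\begin{lemma}[\textbf{Correctness}]\label{lem:correct}
Whichever near-fixed points are used, the allocation returned by \Alg{} is uEQ1 and fPO.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:time}}\label{app:time}

\begin{proof}
Suppose $x\le y+d\one$. By \eqref{eq:mono}, $u_i(\xi+d,x_{-i})\ge u_i(\xi,y_{-i})$ for every $\xi$. Hence
\begin{equation}\label{eq:theta}
x\le y+d\one\quad\Longrightarrow\quad\theta_i(x)\le\theta_i(y)+d.
\end{equation}
Taking $d=\|x-y\|_\infty$ and truncating to $[-D,D]$ shows that $\|F(x)-F(y)\|_\infty\le\|x-y\|_\infty$.

The map $F$ can be evaluated in polynomial time at a rational $x$. Each agent $i$ has at most $nm^2$ breakpoints. To determine $\theta_i(x)$, it suffices to evaluate $u_i(\cdot,x_{-i})$ at one point of each open interval into which they cut the real line. Each such evaluation needs at most $2m$ values of $R$.

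Rescale $[-D,D]^N$ to the unit cube, and let $\tilde F$ be the resulting map. Apply Proposition~\ref{prop:fixed} to $f=(1-\gamma)\tilde F$ with $\gamma=\varepsilon=1/(8D)$. The point returned has residual at most $1/(4D)$ under $\tilde F$. It therefore corresponds to a near-fixed point of $F$. By Lemma~\ref{lem:scores}, $\log D$ is polynomially bounded.

Each round removes at least its root, so there are at most $n$ rounds. Each round performs $O(\log(2nmv_{\max}))$ tests. The final allocation is computed by Lemma~\ref{lem:respect}.
\end{proof}

\begin{remark}
This is the only use of Proposition~\ref{prop:fixed}. Since $F$ is continuous, Brouwer's theorem already provides a near-fixed point. That suffices for the existence claims in Theorems~\ref{thm:main} and~\ref{thm:domain}.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:correct}}\label{app:correct}

We first analyze a single round. In Lemmas~\ref{lem:attain}--\ref{lem:one}, $\tau$ is an attainable target, $x$ is a near-fixed point for $(\tau,\rho)$, and $H$ is its tier.

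\begin{lemma}\label{lem:attain}
We have $u(x)\ge\tau$, and $F_i(x)<D$ for all $i\in N$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:order}(b) to a point that attains $\tau$. Translate the resulting $y$ by a multiple of $\one$ so that $y_\rho=x_\rho$. Then $u(y)\ge\tau$. Since $|x_\rho|\le\frac12$ and $W\ge2$, we have $|y_i|\le(n-1)W+\frac12\le D-\frac32$ for all $i$. Lowering $y_i$ by less than $2$ does not change the order, so $\theta_i(y)\le y_i-2$.

We claim that $x\le y$. Otherwise $d=\max_k(x_k-y_k)$ is positive and is attained at some $i\ne\rho$. Then $F_i(x)\ge x_i-\frac12>-D$, so $F_i(x)\le\theta_i(x)+1$. Using \eqref{eq:theta}, we obtain the contradiction
\[
x_i\le\theta_i(x)+\tfrac32\le\theta_i(y)+d+\tfrac32\le y_i+d-\tfrac12=x_i-\tfrac12.
\]

Since $x\le y$ and $x_\rho=y_\rho$, property \eqref{eq:mono} gives $u_\rho(x)\ge u_\rho(y)\ge\tau_\rho$. Also $F_i(x)\le y_i+\frac12<D$ for all $i$. For $i\ne\rho$, this implies $F_i(x)\ge\theta_i(x)+1$. Hence $x_i>\theta_i(x)$, and $u_i(x)\ge\tau_i$.
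\end{proof}

\begin{lemma}\label{lem:gap}
The parent relation has no cycle. If $e$ is a slot of an agent in $H$ and $f$ is a slot of an agent in $N\setminus H$, then $z_e(x)-z_f(x)\ge2$.
\end{lemma}
\begin{proof}
By \eqref{eq:parent}, a cycle of parents would have a cycle sum strictly between $0$ and $2n$. This contradicts Lemma~\ref{lem:scores}(a).

Take $i\in H$ and $k\in N\setminus H$. The chain of parents from $i$ ends at $\rho$, where $x_\rho\ge-\frac12$. The chain from $k$ ends at an agent $k'\ne\rho$ that has no parent. By Lemma~\ref{lem:attain}, $F_{k'}(x)=-D$, and so $x_{k'}\le-D+\frac12$.

The two chains are disjoint, so together they have at most $n-2$ steps. By \eqref{eq:parent}, the $x$-values of an agent and her parent differ by at most $W$. Thus $x_i-x_k\ge D-1-(n-2)W\ge W$. The claim follows because scores differ by at most $W-2$.
\end{proof}

\begin{lemma}\label{lem:one}
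Let $A$ respect a priority order that begins with $\Pi$ followed by the slots of $H$ in the $x$-order. Then $v_i(A_i)=u_i(x)$ for all $i\in H$. Moreover, each $i\in H\setminus\{\rho\}$ has a good $g\in A_i$ with $v_i(A_i-g)<\tau_i$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gap}, the given order and the order defining $u(x)$ agree up to the last slot of $H$. So the same slots of $H$ are filled in both. The first claim now follows from Lemma~\ref{lem:respect}(a).

Fix $i\in H\setminus\{\rho\}$, write $e_i=(i,j)$, and let $x'=x-\frac74\chi_i$. By \eqref{eq:parent}, $x'_i<\theta_i(x)=\theta_i(x')$, so $u_i(x')<\tau_i$. Suppose that a slot $e$ of $i$ is overtaken by a slot $f$ of an agent $k\ne i$ as we pass from $x$ to $x'$. Then $0\le z_e(x)-z_f(x)\le\frac74$, and so $k\in H$ by Lemma~\ref{lem:gap}. We show that $e=e_i$.

The parent edges form a tree on $H$ with root $\rho$. Consider the cycle that steps from $i$ to $k$ using the slots $e,f$ and returns to $i$ along this tree. On the tree edge between an agent $h$ and her parent, use the slots $e_h,p_h$. (The cycle may have length two.) Its cycle sum satisfies $|\sigma|\le\frac74n<2n$. By Lemma~\ref{lem:scores}(a), $\sigma=0$, and the two steps incident to each agent on the cycle use the same slot of that agent.

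If $k$ were a descendant of $i$, every tree step would go from a child to its parent. Then \eqref{eq:parent} would give $\sigma>0$. So $k$ is not a descendant of $i$, and the tree path enters $i$ from her parent. That step uses the slot $e_i$, and hence $e=e_i$.

It follows that the $x'$-order arises from the $x$-order by moving only $e_i$ to a later position, past slots of $H$. Every other slot of $i$ keeps its set of predecessors. Since $u_i(x')<\tau_i\le u_i(x)$, the slot $e_i$ is filled under $x$ and is not filled under $x'$. Thus
\[
u_i(x)-c_{i,j}=u_i(x')<\tau_i.
\]

Let $\ell$ be the prefix ending at $e_i$ in the order defining $u(x')$. Then $\ell_i=j$ and $\partial_iR(\ell)=0$. Moving $e_i$ back to its earlier position does not change this set of slots, so $\ell$ is also a prefix of the order defining $u(x)$. It contains no slot of $N\setminus H$, so it is a prefix of the order that $A$ respects. Lemma~\ref{lem:good} now gives a good $g\in A_i$ with $v_i(A_i-g)\le u_i(x)-c_{i,j}<\tau_i$.
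\end{proof}

It remains to combine the rounds.

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Let $H_1,H_2,\dots$ be the tiers in the order they were found, let $t_1,t_2,\dots$ be their levels, and let $A$ be the output.

\emph{Efficiency.} Give each agent her coordinate from the point $x^s$ that defined her tier. Add a constant to the coordinates of each tier, with sufficiently larger constants for earlier tiers. The resulting vector in $\mathbb R^n$ induces the final order $\Pi$. By Lemmas~\ref{lem:order}(a) and~\ref{lem:respect}(b), $A$ is fPO.

\emph{Utilities within a tier.} Consider round $h$, with chosen index $s$ and root $\rho=\rho^s$. The test for $s$ passed, so $\tau^s$ is attainable. The test for $s+1$ failed, so $\tau^{s+1}=\tau^s+\chi_\rho$ is unattainable by Lemma~\ref{lem:attain}. The targets increase with the index, so $s$ is the largest index with an attainable target. Since utilities are integers, we also have $u_\rho(x^s)=t_h$.

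Every entry of $\tau^s$ is $t_h$ or $t_h+1$. Lemma~\ref{lem:one} therefore gives, for every $i\in H_h$,
\begin{equation}\label{eq:window}
v_i(A_i)\ge t_h,\qquad\text{and if }A_i\ne\emptyset\text{, then }v_i(A_i-g)\le t_h\text{ for some }g\in A_i.
\end{equation}
For the root, the second statement follows from $v_\rho(A_\rho)=t_h$ and monotonicity.

\emph{Levels do not decrease.} By Lemma~\ref{lem:gap}, the restriction of $x^s$ to the remaining agents induces the same priority order in round $h+1$ as $x^s$ did in round $h$. So the constant target $t_h$ is attainable in round $h+1$. That round selects the largest attainable index, and hence $t_{h+1}\ge t_h$.

\emph{Equitability.} Let $i\in H_h$ and $k\in H_{h'}$, and suppose that some $g'\in A_k$ has $v_i(g'\mid A_i)>0$. We claim that $h'\le h$. Otherwise, let $\ell$ be the prefix formed by all slots of $H_1,\dots,H_h$. Then $\ell_k=0$, and $\ell_i$ counts all of agent $i$'s indices of positive value. Moving $g'$ from $k$ to $i$ raises $r_{i,\ell_i}(A_i)$ by one and leaves the terms of all other agents unchanged. This contradicts the fact that $A$ attains $R(\ell)$.

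So $h'\le h$. By \eqref{eq:window}, some $g\in A_k$ satisfies
\[
v_k(A_k-g)\le t_{h'}\le t_h\le v_i(A_i).
\]
Hence $A$ is uEQ1.
\end{proof}

\end{document}
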